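\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumerate,cite}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{asm}{Assumption}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1}: }{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
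\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Tin}{T_{\rm informed}}
\newcommand{\Tbl}{T_{\rm blind}}

\title{The Round Complexity of Distributed Optimization\\ with Imperfect Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many rounds $n$ agents need to minimize a weighted sum of convex Lipschitz functions over a time-varying directed network, when each agent hears only a noisy weighted average of its neighbors' bounded signals. Let $\gamma$ bound the noise variance, let $\eta$ be the smallest link weight, and let $B$ be the connectivity window. If each agent knows its own weight in the objective, accuracy $\epsilon$ takes $\tilde\Theta(\gamma n^2B^2\eta^{-2}\min\{\epsilon^{-2},n\})$ rounds in any fixed dimension, with no balance condition on the network. If the weights are at least $1/(2n)$ and are available only as the common stationary vector of the mixing matrices, as in two-time-scale gradient descent, it takes $\tilde\Theta(\gamma n^4B^2\eta^{-2}\epsilon^{-2})$ rounds in every dimension. The bounds are for worst-case martingale noise, and they match on large networks at every fixed noise level. The lower bounds are information-theoretic and apply to all protocols.
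\end{abstract}

\section{Introduction}

In distributed optimization, agents with private cost functions look for a minimizer of their weighted sum by exchanging messages with their neighbors~\cite{NO}. In wireless and mobile systems the links change over time, and what arrives over them is distorted by interference or compression. A basic question is how much time these two effects cost when they act together.

The usual remedy for noisy links is to damp the incoming information with a second step-size~\cite{SN,DMR,RTM1,RTM2}. Reisizadeh, Gokhale, Touri, and Mohajer~\cite{RGTM} proved that this two-time-scale method converges almost surely for convex Lipschitz costs. In their model, an agent observes a weighted average of its neighbors' states plus an arbitrary martingale noise of bounded variance. The network is connected over every $B$ rounds, and it is \emph{balanced}: the weight vector $\br$ of the objective is stationary for every mixing matrix. The known rates for methods of this type are $\tO(T^{-1/4})$ for convex costs on fixed graphs~\cite{DMR} and $\BO(T^{-1/2})$ for strongly convex costs~\cite{RTM1}. More recently, Michelusi~\cite{Mic} studied the iteration budget of decentralized gradient descent under communication noise. Wang, Wang, and Cao~\cite{WWC} obtained a rate close to $T^{-1/3}$ for smooth strongly convex costs on noisy fixed unbalanced networks. Liang, Song, and Yuan~\cite{LSY} treated time-varying unbalanced networks without noise.

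These works analyze particular algorithms, and leave open what the model itself permits. The lower bounds of~\cite{SBBLM,KBGF} concern noiseless links and restricted classes of algorithms. From distributed computing one knows that either effect alone is cheap. Noise on a fixed network costs only logarithmic factors~\cite{RS}, and a message crosses a noiseless time-varying network in $nB$ rounds~\cite{KLO}. Boczkowski et al.~\cite{BNFK} showed that the combination can be expensive: under random meetings, noise slows rumor spreading from logarithmic to linear time.

In this paper, we find the minimax number of rounds under the noise and connectivity assumptions of~\cite{RGTM}, as a joint function of all their parameters. For fixed $B$, $\eta$, $\gamma$ and dimension, and up to logarithms, three powers of $n$ appear.
\begin{itemize}
\item Delivering one bit, or optimizing to constant accuracy, takes $n^2$ rounds, even on symmetric networks.
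\item If the agents know their own weights, accuracy $\epsilon$ takes $\min\{n^2/\epsilon^2,\,n^3\}$ rounds. Balance is not needed.
\item If the weights enter only through the network, as in the two-time-scale method, it takes $n^4/\epsilon^2$ rounds.
\end{itemize}

The difficulty is that a cut may be crossed by a single link whose receiver keeps changing, so that no message can be repeated over a link. For the upper bounds we show that the signal collected by all the receivers can be amortized over the whole transmission. For the lower bounds we construct admissible noise that hides such a link among decoys. Several tools are borrowed. Kuhn and Oshman~\cite{KO} reduced the Gap-Hamming problem to counting in noiseless directed networks. We adapt their idea to a known number of agents and combine it with an information inequality of Hadar, Liu, Polyanskiy, and Shayevitz~\cite{HLPS}. Negative binomial numbers of dummy messages are used for privacy in~\cite{GKMP}. Our protocols use minima of exponential variables~\cite{MS}, randomized incremental subgradient steps~\cite{NB}, and randomized multilevel debiasing~\cite{RG}.

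Section~\ref{sec:form} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:pre} collects preliminary facts, with proofs in the Appendix. Sections~\ref{sec:pf1}--\ref{sec:pfprop} prove the results, and Section~\ref{sec:con} lists what remains open.

{\bf Notation}. We write $[n]=\{1,\ldots,n\}$. Points of $\R^d$ are row vectors, $\|\cdot\|$ is the Euclidean norm, and $x^{(1)}$ is the first coordinate of $\bx$. The projection of $\bx$ on the centered ball of radius $\omega$ is $[\bx]_\omega$. The Kullback--Leibler and chi-square divergences are $\KL$ and $\chi^2$, and $I(\cdot\,;\cdot)$ is mutual information. The symbols $\tO$ and $\tilde\Theta$ hide powers of $\log(ndB(1+\gamma)/(\eta\epsilon))$.

\section{Problem Formulation}\label{sec:form}

\subsection{Problem Statement}
There are $n\ge2$ agents, and agent $i$ holds a function $f_i:\R^d\to\R$. For a positive stochastic vector $\br$, they want to minimize
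\[
f(\bx)=\sum_{i=1}^n r_if_i(\bx).
\]
In round $t$, agent $i$ transmits a signal $\bu_i(t)\in\R^d$ with $\|\bu_i(t)\|\le1$ and then observes
\begin{equation}\label{eq:channel}
\hat\bu_i(t)=\sum_{j=1}^nW_{ij}(t)\bu_j(t)+\be_i(t).
\end{equation}
It does not observe the matrix $W(t)$. This is the channel of~\cite{RGTM}, except that the signal need not be the agent's state. Some bound on the signals is then necessary, since amplification would otherwise remove the noise.

A \emph{protocol} tells each agent what to transmit in each round and which point $\bx_i$ to output after $T$ rounds. An agent may use its whole function $f_i$, its past observations, private or shared coins, and the parameters $n,d,B,\eta,\gamma,L,R,\epsilon$ introduced below. It may also use an identifier. The identifiers are distinct elements of $[2n]$ and are part of the instance. Local computation is unrestricted. A protocol is \emph{informed} if agent $i$ may also use $r_i$, and \emph{blind} otherwise. It \emph{achieves accuracy $\epsilon$} on an instance if, with probability at least $3/4$,
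\[
f(\bx_i)-\min f\le\epsilon LR\qquad\text{for all }i\in[n].
\]

\subsection{Assumptions}
Let $\F_t$ be the history up to and including the choice of the signals of round $t$. Every coin is independent of all that precedes it.

\begin{asm}[Noise Sequence Assumptions]\label{a:noise}
For all $i$ and $t$, we have $\E[\be_i(t)\mid\F_t]=0$ and $\E[\|\be_i(t)\|^2\mid\F_t]\le\gamma$.
\end{asm}

\begin{asm}[Connectivity Assumptions]\label{a:graph}
The matrices $W(t)$ are deterministic and row-stochastic, and their nonzero entries are at least $\eta$. Say that round $t$ has a link $j\to i$ if $W_{ij}(t)>0$. The links of any $B$ consecutive rounds form a strongly connected graph.
\end{asm}

\begin{asm}[Objective Function Assumptions]\label{a:fun}
Each $f_i$ is convex and $L$-Lipschitz, and $f$ has a minimizer of norm at most $R$.
\end{asm}

A blind protocol can learn about $\br$ only from the network. For such protocols we add the balance condition of~\cite{RGTM}, with weights that are not too small.

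\begin{asm}[Balance Assumptions]\label{a:bal}
We have $\br^TW(t)=\br^T$ for all $t$, and $r_i\ge1/(2n)$ for all $i$.
\end{asm}

Let $\Tin(\epsilon)$ be the least $T$ for which some informed protocol achieves accuracy $\epsilon$ on every instance satisfying Assumptions~\ref{a:noise}--\ref{a:fun}. Define $\Tbl(\epsilon)$ in the same way for blind protocols and Assumptions~\ref{a:noise}--\ref{a:bal}.

\section{Main Results}\label{sec:main}
Throughout, $0<\epsilon\le1/2$, and we write
\[
H:=\frac{nB}{\eta},\qquad \Lambda(x):=x+\gamma x^2 .
\]
The upper bounds hold for all values of the parameters. For the lower bounds we fix an arbitrary $\kappa\in(0,1]$ and require
\begin{equation}\label{eq:regime}
\eta\le\tfrac1{10},\qquad \gamma\ge\kappa\eta^2,\qquad \epsilon\le\tfrac1{30},\qquad n\ge n_0 .
\end{equation}

\begin{theorem}\label{thm:informed}
\begin{enumerate}[(a)]
\item We have
$\Tin(\epsilon)=\BO\big(\Lambda(H)\min\{\epsilon^{-2}\log^2(n/\epsilon),\ nd\log^3(nd/\epsilon)\}\big)$.
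\item There are $c>0$ and $n_0$, depending only on $d$ and $\kappa$, such that under~\eqref{eq:regime},
\[
\Tin(\epsilon)\ge c\,\frac{\gamma n^2B^2}{\eta^2}\,\min\Big\{\frac1{\epsilon^2},\,n\Big\}.
\]
This holds even when it is known that $r_i=1/n$ for all $i$.
\end{enumerate}
\end{theorem}
Theorem~\ref{thm:informed} is proved in Section~\ref{sec:pf1}. The next theorem concerns agents that, like those of~\cite{RGTM}, leave the weighting to the network.

\begin{theorem}\label{thm:blind}
\begin{enumerate}[(a)]
\item We have $\Tbl(\epsilon)=\tO\big(\Lambda(nH)\,\epsilon^{-2}\big)$, with no dependence on $d$.
\item There are $c>0$ and $n_0$, depending only on $\kappa$, such that under~\eqref{eq:regime} and for every $d$,
\[
\Tbl(\epsilon)\ge c\,\frac{\gamma n^4B^2}{\eta^2\epsilon^2}.
\]
\end{enumerate}
\end{theorem}
Theorem~\ref{thm:blind} is proved in Section~\ref{sec:pf2}. The factor $n^2B^2$ cannot be avoided even on the best balanced networks.

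\begin{prop}\label{prop:sym}
There are $c>0$ and $n_0$, depending only on $d$ and $\kappa$, with the following property. Under~\eqref{eq:regime}, achieving accuracy $\epsilon$ requires at least $c\gamma n^2B^2/\eta^2$ rounds, even if every $W(t)$ is symmetric, $r_i=1/n$, and the identifiers are $1,\ldots,n$.
\end{prop}
The proof, in Section~\ref{sec:pfprop}, shows that this many rounds are needed to deliver a single bit.

\begin{remark}
If $\gamma H\ge1$, then $\Lambda(H)\le2\gamma H^2$ and $\Lambda(nH)\le2\gamma n^2H^2$. The two parts of Theorem~\ref{thm:informed} then match up to logarithms in every fixed dimension, and those of Theorem~\ref{thm:blind} match uniformly in the dimension. For any fixed $\gamma>0$ and $\eta\le1/10$ this covers all large $n$. The protocols behind the upper bounds use neither identifiers nor shared coins.
\end{remark}

\begin{remark}
The two-time-scale method, with its states confined to a ball, is a blind protocol once $\gamma$ is measured relative to the squared radius of the ball. By Theorem~\ref{thm:blind}, no choice of step-sizes, and no added tracking or coding, brings it below order $n^4/\epsilon^2$ while it remains blind. Telling each agent the single number $r_i$ saves a factor of at least $n^2$, up to logarithms, and makes Assumption~\ref{a:bal} unnecessary.
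\end{remark}

\begin{remark}
The noise in our lower bounds depends on the current signals and is correlated across receivers. Assumption~\ref{a:noise} allows both features, and the quantization noise of a broadcast message has both. For independent Gaussian noise we obtain Theorem~\ref{thm:informed}(b) only with one factor of $n$ less; see Remark~\ref{rem:gauss}.
\end{remark}

\section{The Preliminaries}\label{sec:pre}
Replacing $f_i(\bx)$ by $f_i(R\bx)/(LR)$, we assume from now on that $L=R=1$. We fix a subgradient $\bg_i(\bx)$ of each $f_i$ at each point, and put $\bg(\bx)=\sum_ir_i\bg_i(\bx)$.

The first result is inequality (10) of~\cite{HLPS}, followed by data processing.

\begin{theorem}[\cite{HLPS}]\label{thm:hlps}
Let $(X_k,Y_k)$, $k\in[m]$, be i.i.d.\ pairs of uniform signs with $\E[X_kY_k]=\rho\in[-1,1]$. One party knows $X$ and another knows $Y$. They take turns writing on a board, each using its own input, the board, and private randomness. If $P_\rho$ is the law of the final content $\Pi$ of the board, then $\KL(P_\rho\|P_0)\le\rho^2I(\Pi;X,Y)$.
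\end{theorem}

The noise has only two moments, so our protocols clip their observations.

\begin{lemma}\label{lem:clip}
Let Assumption~\ref{a:noise} hold, let $\omega\ge2$ and $\ell\ge1$, and put $\xi_i(t)=[\hat\bu_i(t)]_\omega-\sum_jW_{ij}(t)\bu_j(t)$. For any fixed stochastic vectors $a(1),\ldots,a(M)$, with probability at least $1-2e^{-\ell}$,
\[
\max_{t\le M}\Big\|\sum_{s\le t}\sum_{j}a_j(s)\xi_j(s)\Big\|\le\frac{M\gamma}{\omega}+3\omega\ell .
\]
The same holds conditionally on the past when the rounds are counted from a stopping time.
\end{lemma}

The next lemma follows the argument of~\cite{NOOT}. It sharpens~\cite[Lemma~1]{RGTM} by a factor of $n$.

\begin{lemma}\label{lem:mix}
Let Assumptions~\ref{a:graph} and~\ref{a:bal} hold, and let $A(t)=(1-\beta)I+\beta W(t)$ with $0<\beta\le1/2$. For $Z\in\R^{n\times d}$ with rows $\bz_i$, put $V(Z)=\sum_ir_i\|\bz_i-\br^TZ\|^2$. Then
\[
V\big(A(t+B)\cdots A(t+1)Z\big)\le\Big(1-\frac{\beta\eta}{4n^2}\Big)V(Z).
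\]
\end{lemma}

We use two standard centralized methods. Part (b) is the center-of-gravity method with an accuracy certificate in the sense of~\cite{NOR}.

\begin{lemma}\label{lem:central}
Let $0<\delta\le1/2$.
\begin{enumerate}[(a)]
\item Let $\bx_1=0$ and $\bx_{k+1}=[\bx_k-\hat\bg_k/(\varsigma\sqrt K)]_1$. Suppose that, given the past, $\|\E\hat\bg_k-\bg(\bx_k)\|\le\delta$ and $\E\|\hat\bg_k\|^2\le\varsigma^2$. Then the average $\bar\bx$ of $\bx_1,\ldots,\bx_K$ satisfies $\E f(\bar\bx)-\min f\le\varsigma/\sqrt K+2\delta$.
\item There is a deterministic method that queries $\BO(d\log(1/\delta))$ points $\bx_k$, receives arbitrary vectors $\hat\bg_k$ with $\|\hat\bg_k-\bg(\bx_k)\|\le\delta$, and returns $\bar\bx$ with $f(\bar\bx)-\min f\le6\delta$.
\end{enumerate}
\end{lemma}

All the lower bounds use the functions
\begin{equation}\label{eq:test}
f_i(\bx)=\tfrac12\big(s_ix^{(1)}+\max\{\|\bx\|-1,0\}\big),\qquad |s_i|\le1 .
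\end{equation}
We call $s_i$ the \emph{slope} of agent $i$, and put $\bar s=\sum_ir_is_i$. Assumption~\ref{a:fun} holds and $\min f=-|\bar s|/2$. Hence
\begin{equation}\label{eq:sign}
|\bar s|>2\epsilon\ \text{ and }\ f(\bx)-\min f\le\epsilon\quad\Longrightarrow\quad \bar s\,x^{(1)}<0 .
\end{equation}
Finally, by the triangle inequality and Pinsker's inequality, any three laws $P_+,P_-,Q$ satisfy
\begin{equation}\label{eq:pinsker}
\|P_+-P_-\|_{\rm TV}\ge\tfrac38\quad\Longrightarrow\quad\max\{\KL(P_+\|Q),\KL(P_-\|Q)\}\ge\tfrac1{16}.
\end{equation}

\section{Proof of Theorem~\ref{thm:informed}}\label{sec:pf1}
We first deliver a codeword to all agents in $\tO(\Lambda(H))$ rounds, and build the protocol on this primitive. We then show that a cut can be limited to $\BO(1/(\gamma H^2))$ bits per round, and construct an instance in which order $\min\{\epsilon^{-2},n\}$ bits must cross such a cut.

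\subsection{Flooding a Codeword}
Fix a maximal set of unit vectors in $\R^d$ with pairwise distances at least $1/2$, and call its elements \emph{codewords}. For $\ell\ge1$, put
\[
\omega=2+60\gamma H,\qquad\theta=60\,\omega\ell,\qquad M=\lceil2H\theta\rceil=\BO(\Lambda(H)\,\ell).
\]
A \emph{flood} lasts $M$ rounds. At the start, some agents (possibly none) are \emph{active}, and they all hold the same codeword $\bw$. An active agent transmits its codeword. An inactive agent $i$ transmits $0$ and keeps the sum $S_i$ of its clipped observations $[\hat\bu_i(t)]_\omega$. As soon as $\|S_i\|\ge\theta$, it becomes active with the codeword nearest to $S_i/\|S_i\|$.

\begin{lemma}\label{lem:flood}
With probability at least $1-2ne^{-\ell}$ the following holds. If no agent is active at the start, none becomes active. Otherwise, all agents end up active with the codeword $\bw$.
\end{lemma}
\begin{proof}
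Since $M\le3H\theta$, we have $M\gamma/\omega+3\omega\ell\le\theta/10$. By Lemma~\ref{lem:clip}, with the stated probability all partial sums of all the sequences $\xi_i$ have norm at most $\theta/10$. We work on this event.

Let $F_i$ be the total weight that agent $i$ has placed so far on active agents. As long as all active agents hold $\bw$, an inactive agent has $\|S_i-F_i\bw\|\le\theta/10$. So $\|S_i\|\ge\theta$ implies $F_i>0$ and
\[
\Big\|\frac{S_i}{\|S_i\|}-\bw\Big\|\le\frac{2\|S_i-F_i\bw\|}{\|S_i\|}\le\frac15<\frac14 .
\]
By induction, no agent adopts a wrong codeword, and none becomes active if none was active at the start. Moreover, an agent that is still inactive after a round has $F_i<1.1\,\theta$ at that time.

Suppose that some agent is active at the start and some agent is inactive at the end. The flood contains at least $2n\theta/\eta-1$ disjoint windows of $B$ rounds. At most $n-2$ of them contain an activation. In each of the others, the active agents form a fixed nonempty proper subset. By Assumption~\ref{a:graph}, a link leaves this subset during the window, and it adds at least $\eta$ to $F_i$ for an agent $i$ that remains inactive. There are therefore at most $1.1\,n\theta/\eta$ such windows. This gives $0.9\,n\theta/\eta\le n-1$, which is false because $\theta\ge120$.
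\end{proof}

\subsection{The Upper Bound}\label{sec:ub}
Floods give two further primitives. Each fails with probability at most a prescribed $p$.

\emph{Broadcast.} Every unit vector is within $1/2$ of a codeword. So for $\|\by\|\le1$ there is a codeword $\bw$ with $\langle\bw,\by\rangle\ge\frac78\|\by\|$, and then
\[
\|\by-\bw/2\|^2\le\|\by\|^2-\tfrac78\|\by\|+\tfrac14\le\tfrac38<(\tfrac23)^2 .
\]
Repeating this on the rescaled remainder, $J$ codewords describe $\by$ to within $(2/3)^J$. One agent can thus give all agents the same $\delta$-approximation of $\by$ with $\BO(\log(2/\delta))$ floods. This takes $\BO(\Lambda(H)\log^2(n/(p\delta)))$ rounds.

\emph{Election.} Suppose that the candidates have weights $\pi_i>0$ whose sum lies in $[1,n]$. Each candidate draws an exponential variable $E_i$ of rate $\pi_i$ and forms the $2J$-bit key $\min\{\lfloor2^JE_i\rfloor,4^J-1\}$. The bits are processed from the most significant one, with one flood per bit. The remaining candidates whose bit is $0$ start the flood with a fixed codeword, and those whose bit is $1$ withdraw if it reaches them. If the floods succeed, the candidate with the smallest $E_i$ is the only one left, unless its variable exceeds $2^J-1$ or is within $2^{-J}$ of the next one. By memorylessness, these exceptions have probability at most $e^{1-2^J}+n2^{-J}$. The smallest variable belongs to $i$ with probability proportional to $\pi_i$. An election takes $\BO(\Lambda(H)\log^2(n/p))$ rounds.

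In each protocol below, $p$ is $1/8$ divided by the largest possible number of calls to primitives. We analyze the \emph{ideal run}, in which every primitive is replaced by a correct answer from the first failure on. For an election, the correct answer is the candidate with the smallest $E_i$. The real run equals the ideal run with probability at least $7/8$. In the ideal run all agents receive identical data, so they can execute the same centralized method.

For the first bound in part (a), we run the method of Lemma~\ref{lem:central}(a) with $\delta=\epsilon/64$, $\varsigma=2$ and $K=\lceil(64/\epsilon)^2\rceil$. In iteration $k$, an agent $i$ is elected with the weights $\pi=\br$ and broadcasts $\bg_i(\bx_k)$ to within $\delta$. The hypotheses of the lemma hold, so the expected error is at most $\epsilon/16$. By Markov's inequality, the protocol fails with probability at most $1/16+1/8$. It takes $\BO(\Lambda(H)\epsilon^{-2}\log^2(n/\epsilon))$ rounds.

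For the second bound, we first order the agents by $n$ elections with unit weights, each among the agents not yet elected. We then run the method of Lemma~\ref{lem:central}(b) with $\delta=\epsilon/6$. To answer a query, the agents broadcast $r_i\bg_i(\bx_k)$ in turn, each to within $\delta/n$, and add the results. This takes $\BO(\Lambda(H)\,nd\log^3(nd/\epsilon))$ rounds, which proves part (a).

\subsection{Hiding a Link among Decoys}\label{sec:hide}
Divide time into \emph{blocks} of $b=\lceil B/2\rceil$ rounds. Any $B$ consecutive rounds contain a block. We extend the protocol by idle rounds to fill $\lceil T/b\rceil$ blocks.

Consider a set $\cC$ of at least $n/6$ agents, called the \emph{crowd}, and one or two agents outside it, called \emph{gates}. The crowd listens to itself through a fixed stochastic matrix $W^{\cC}$, with one exception for each gate and block. For the gate $o$, we draw a round $\tau_o$ of the block and an agent $j_o\in\cC$ uniformly and independently. In round $\tau_o$, agent $j_o$ moves weight $\eta$ from itself to $o$. No other link enters the crowd. The draws are made in advance, so each outcome is a deterministic network. A protocol that succeeds on every instance also succeeds on average over the draws.

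We now define the noise. Let $\cV$ be the set of points of norm at most $2$ in the grid $\sqrt{\kappa/d}\,\mathbb Z^d$. Unbiased random rounding of the coordinates turns a signal $\bu$ into a point $\mathsf q(\bu)\in\cV$ with mean $\bu$ and $\E\|\mathsf q(\bu)-\bu\|^2\le\kappa/4$. Put
\[
\sigma=\frac{\sqrt{\kappa\gamma}}{72|\cV|\eta},\qquad\mu=\sigma|\cC|,\qquad z=\frac{\mu}{\mu+3},\qquad q(k)=\binom{k+2}{2}(1-z)^3z^k\quad(k\ge0).
\]
The negative binomial law $q$ has mean $\mu$ and variance $\mu+\mu^2/3$. Independently for each $\bv\in\cV$, draw a number from $q$, and throw that many \emph{decoys} of value $\bv$ at independent uniform members of $\cC$. Let $N_{j\bv}$ count the decoys of value $\bv$ at agent $j$, and let $Q$ be the law of the array $N$. The law of total variance gives
\[
\E N_{j\bv}=\sigma,\qquad{\rm Var}(N_{j\bv})=\sigma+\sigma^2/3 .
\]
Draw an independent array $N^o(t)$ for each gate and round. The agents outside the crowd have no noise. For $j\in\cC$, let
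\[
\be_j(t)=\eta\sum_o\Big(\ind{t=\tau_o,\,j=j_o}\big(\mathsf q(\bu_o(t))-\bu_o(t)\big)+\sum_{\bv\in\cV}\big(N^o_{j\bv}(t)-\sigma\big)\big(\bv-\bu_j(t)\big)\Big).
\]
Given the network and $\F_t$, the terms are independent and centered. Since $\kappa\le\min\{1,\gamma/\eta^2\}$, both $\sigma$ and $\sigma^2$ are at most $\gamma/(72|\cV|\eta^2)$. Hence
\[
\E[\|\be_j(t)\|^2\mid\F_t]\le2\eta^2\big(\kappa/4+9|\cV|(\sigma+\sigma^2)\big)\le\gamma ,
\]
and Assumption~\ref{a:noise} holds for every outcome of the draws.

Let $\tilde N^o(t)$ be the array $N^o(t)$, with one added to the entry $(j_o,\mathsf q(\bu_o(t)))$ if $t=\tau_o$. For $j\in\cC$, equation~\eqref{eq:channel} becomes
\begin{equation}\label{eq:board}
\hat\bu_j(t)=\sum_{l\in\cC}W^{\cC}_{jl}\bu_l(t)+\eta\sum_o\sum_{\bv\in\cV}\big(\tilde N^o_{j\bv}(t)-\sigma\big)\big(\bv-\bu_j(t)\big).
\end{equation}
We call the list $\Pi$ of all the arrays $\tilde N^o(t)$ the \emph{board}. By~\eqref{eq:board}, once the inputs of the crowd and the coins are fixed, all its signals and outputs are functions of the board.

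\begin{lemma}\label{lem:hide}
Fix the inputs and the coins of all agents. Suppose that, given everything that happened in earlier blocks, the signal of each gate $o$ in each round $t\le\tau_o$ is a function of the arrays $\tilde N$ of the rounds before $t$, and that this function does not depend on the draws of the current block. Then the law $P$ of the board satisfies
\[
\KL(P\|Q^{\otimes})\le C\Big(\frac{T}{\gamma H^2}+\frac1{n^2}\Big),
\]
where $Q^\otimes$ is the law of independent $Q$-distributed arrays and $C$ depends only on $d$ and $\kappa$.
\end{lemma}
\begin{proof}
Let $Q_\bu$ be the law of $N$ after one more point of value $\mathsf q(\bu)$ is thrown at a uniform agent. Given the totals $N_\bv=\sum_jN_{j\bv}$, the positions have the same law under $Q_\bu$ as under $Q$. So the density of $Q_\bu$ with respect to $Q$ is
\[
\psi_\bu(N)=\sum_{\bv}\Pr[\mathsf q(\bu)=\bv]\,\frac{q(N_\bv-1)}{q(N_\bv)},\qquad\text{where}\quad\frac{q(k-1)}{q(k)}=\frac1z\Big(1-\frac2{k+2}\Big)
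\]
and $q(-1)=0$. By convexity of the variance,
\begin{equation}\label{eq:chi}
\chi^2(Q_\bu\|Q)\le\frac4{z^2}\sum_{k\ge0}\frac{q(k)}{(k+1)(k+2)}=\frac{2(1-z)^2}{z^2}=\frac{18}{\mu^2}.
\end{equation}

Consider one block, and condition on everything before it. Let $\bu^*_o(t)$ be the function of the earlier arrays given by the hypothesis. It is defined for every round $t$ of the block. Given the rounds $\tau_o$ and the earlier arrays, the arrays of round $t$ are independent. The array of gate $o$ has law $Q_{\bu^*_o(t)}$ if $t=\tau_o$, and law $Q$ otherwise. Averaging over the $\tau_o$, the arrays of the block have density $\prod_o\Psi_o$ with respect to $Q^\otimes$, where
\[
\Psi_o=\frac1b\sum_t\psi_{\bu^*_o(t)}\big(\tilde N^o(t)\big).
\]
Under $P$, the $t$-th summand has conditional mean $1$ if $\tau_o\ne t$. By~\eqref{eq:chi}, it has conditional mean at most $1+18/\mu^2$ if $\tau_o=t$, which happens with probability $1/b$. Therefore
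\[
\E\log\Psi_o\le\E\Psi_o-1\le\frac{18}{\mu^2b}.
\]
By convexity, conditioning on the earlier arrays alone cannot increase the expected divergence of a block. The chain rule now gives $\KL(P\|Q^\otimes)\le36(T/b+1)/(\mu^2b)$. The claim follows from $b\ge B/2$, $\gamma\ge\kappa\eta^2$, and $\mu\ge\sqrt{\kappa\gamma}\,n/(432|\cV|\eta)$.
\end{proof}

\subsection{The Lower Bound}
Let $m=\lfloor n/6\rfloor$, and take $n_0$ so large that $m\ge\max\{64,n/7\}$. For $X,Y\in\{\pm1\}^m$ we build an instance with uniform weights and the functions~\eqref{eq:test}. It has three kinds of agents.
\begin{itemize}
\item The crowd consists of $n-5m$ agents $\mathsf c_1,\mathsf c_2,\ldots$ on a directed ring. Their slopes are $0$.
\item For each $k\in[m]$ there are four potential \emph{sources} $\mathsf s_{k,x,y}$, where $x,y\in\{\pm1\}$. The one with $(x,y)=(X_k,Y_k)$ is absent and the other three are present. Source $\mathsf s_{k,x,y}$ has slope $-xy$ and listens to $\mathsf c_k$.
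\item There are two directed rings of \emph{relays}, $\mathsf a_1,\ldots,\mathsf a_m$ and $\mathsf b_1,\ldots,\mathsf b_m$, with slopes $0$. Relay $\mathsf a_k$ also listens to the two sources $\mathsf s_{k,-X_k,\pm1}$, and relay $\mathsf b_k$ also listens to the two sources $\mathsf s_{k,\pm1,-Y_k}$.
\end{itemize}
These links are present in every round and have weight $\eta$. The gates are $\mathsf a_1$ and $\mathsf b_1$, and their links and the noise are as in Section~\ref{sec:hide}. Each agent puts its remaining weight, which is at least $1-3\eta$, on itself.

Exactly $n$ agents are present. The $n+m$ potential agents receive fixed distinct identifiers. Every present source is heard by a relay, so the links of each block form a strongly connected graph, and Assumption~\ref{a:graph} holds. The four potential slopes for each $k$ add up to zero, so
\begin{equation}\label{eq:ip}
\bar s=\frac1n\sum_{k=1}^mX_kY_k .
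\end{equation}

Fix the coins of all potential agents. The signals of the crowd, and hence those of all potential sources, are functions of the earlier part of the board. So the signal of $\mathsf a_1$ is a function of $X$ and the earlier board, and that of $\mathsf b_1$ is a function of $Y$ and the earlier board. A party who knows $X$ can therefore write the arrays of gate $\mathsf a_1$, using private randomness for its links, roundings and decoys. A party who knows $Y$ can do the same for $\mathsf b_1$. Thus Theorem~\ref{thm:hlps} applies to the board. Lemma~\ref{lem:hide} also applies, for every value of $(X,Y)$. For any law of $(X,Y)$ we get
\begin{equation}\label{eq:info}
I(\Pi;X,Y)\le\E\,\KL(P_{\Pi|X,Y}\|Q^\otimes)\le C\Big(\frac T{\gamma H^2}+\frac1{n^2}\Big).
\end{equation}

Let $\rho=\max\{30\epsilon,8/\sqrt m\}\le1$, and draw $(X,Y)$ with correlation $h\rho$, where $h=\pm1$. By~\eqref{eq:ip} and Chebyshev's inequality, with probability at least $1-4/(\rho^2m)\ge15/16$ we have
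\[
h\bar s\ge\frac{\rho m}{2n}\ge\frac\rho{14}>2\epsilon .
\]
Suppose that the protocol achieves accuracy $\epsilon$. By~\eqref{eq:sign}, the first coordinate of the output of $\mathsf c_1$ is negative with probability at least $11/16$ when $h=1$, and at most $5/16$ when $h=-1$. For some value of the coins the two probabilities still differ by at least $3/8$, and we fix that value. The output is then a function of the board, so $\|P_\rho-P_{-\rho}\|_{\rm TV}\ge3/8$. Combining~\eqref{eq:pinsker}, Theorem~\ref{thm:hlps} and~\eqref{eq:info},
\[
\frac1{16}\le\max_{h=\pm1}\KL(P_{h\rho}\|P_0)\le C\rho^2\Big(\frac T{\gamma H^2}+\frac1{n^2}\Big).
\]
For $n^2\ge32C$ this gives $T\ge\gamma H^2/(32C\rho^2)$. This proves part (b) and completes the proof of Theorem~\ref{thm:informed}.

\begin{remark}\label{rem:gauss}
Suppose instead that all noise vectors are independent $\mathcal N(0,\frac\gamma dI)$. Fix the noise outside the crowd together with the coins, and split the noise of the crowd into two independent halves, one for each gate. Let the array of a gate be its half plus the contribution of its link. The bound~\eqref{eq:chi} becomes $(e^{8d\eta^2/\gamma}-1)/|\cC|$, and the same proof gives $T\ge c\,\gamma nB^2\eta^{-2}\min\{\epsilon^{-2},n\}$.
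\end{remark}

\section{Proof of Theorem~\ref{thm:blind}}\label{sec:pf2}

\subsection{The Upper Bound}
The agents first elect a leader, using unit weights. We claim that for any common point $\bx$ and any $\delta\le1$ they can obtain a common vector within $\delta$ of $\bg(\bx)$ in $\tO(\Lambda(nH)\delta^{-2})$ rounds, with failure probability at most $p$. Here $\tO$ also hides powers of $\log(1/(p\delta))$. Put
\[
\vartheta=4nH\log(32n/\delta^2),\qquad\omega=2+16\gamma\vartheta/\delta .
\]
Let $M$ be the least multiple of $B$ with $M\ge48\omega\ell\vartheta/\delta$, and let $\beta=\vartheta/M\le1/2$. Starting from $\bz_i=\bg_i(\bx)/2$, the agents run the damped mixing of~\cite{RGTM} for $M$ rounds, with clipping:
\[
\bu_i(t)=[\bz_i(t)]_1,\qquad\bz_i(t+1)=(1-\beta)\bz_i(t)+\beta[\hat\bu_i(t)]_\omega .
\]
Compare this with the linear recursion $\tilde Z(t+1)=A(t)\tilde Z(t)+\beta\,\Xi(t)$ from the same starting point, where $\Xi(t)$ has the rows $\xi_i(t)$ of the actual run. Products of the $A(t)$ are stochastic. We may therefore apply Lemma~\ref{lem:clip} once for each agent and time. With probability at least $1-2nMe^{-\ell}$, the contribution of $\Xi$ to every row of every $\tilde Z(t)$ has norm at most
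\[
\beta\Big(\frac{M\gamma}\omega+3\omega\ell\Big)\le\frac\delta{16}+\frac\delta{16}=\frac\delta8 .
\]
On this event the rows of $\tilde Z(t)$ stay in the unit ball, so $Z(t)=\tilde Z(t)$ by induction. By Lemma~\ref{lem:mix}, the noiseless part ends with $V\le\frac14e^{-\vartheta/(4nH)}=\delta^2/(128n)$. Since $r_i\ge1/(2n)$, each of its rows is then within $\delta/8$ of $\bg(\bx)/2$. Hence the final vector $[2\bz_i]_1$ of the leader is within $\delta/2$ of $\bg(\bx)$, and the leader broadcasts it to within $\delta/2$. A logarithmic choice of $\ell$ proves the claim.

Computing every subgradient to accuracy $\epsilon$ would be too slow, so we randomize the accuracy as in~\cite{RG}. Let $J=\lceil\log_2(64/\epsilon)\rceil$. At level $j=0,1,\ldots,J$, the agents compute a common vector $\by_j$ whose error $\Delta_j=\by_j-\bg(\bx)$ has norm at most $2^{-j}$. After level $j<J$ is finished, the leader tosses a fresh coin and floods the result. The agents go on to the next level with probability $1/4$ and stop otherwise. Let $\iota_j$ indicate that level $j$ is reached, and put
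\[
\hat\bg=\by_0+\sum_{j=1}^J4^j\iota_j(\by_j-\by_{j-1})
=\bg(\bx)+\sum_{j=0}^{J-1}4^j(\iota_j-4\iota_{j+1})\Delta_j+4^J\iota_J\Delta_J .
\]
Consider the ideal run of Section~\ref{sec:ub}. Each coin is tossed after $\Delta_j$ is determined, so the terms of the last sum are martingale differences. Each has second moment at most $4^{2j}\cdot3\cdot4^{-j}\cdot4^{-j}=3$. The final term has mean norm at most $2^{-J}$ and second moment at most $1$. Thus Lemma~\ref{lem:central}(a) applies with $\delta=\epsilon/64$ and $\varsigma=2+\sqrt{3J}$. With $K=\lceil(32\varsigma/\epsilon)^2\rceil$ iterations, the expected error is at most $\epsilon/16$.

The expected length of an iteration is $\sum_j4^{-j}\,\tO(\Lambda(nH)4^j)=\tO(\Lambda(nH))$. We stop the protocol at $16$ times the expected length of the ideal run. By Markov's inequality, the total failure probability is at most $1/16+1/16+1/8=1/4$. This proves part (a).

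\subsection{Two Balanced Networks with Close Means}
For part (b) we construct two random networks, indexed by $h=\pm1$. Their stationary vectors differ by order $\epsilon$ in the $\ell_1$ norm, while the rows of their mean matrices differ only by order $\eta\epsilon/n^2$.

Place the agents on a ring, and let $(\mathcal Lv)_i=v_{i-1}+v_{i+1}-2v_i$. The vector $\phi_i=\cos(2\pi i/n)$ satisfies $\mathcal L\phi=-\lambda\phi$ with $0<\lambda\le40/n^2$. Put
\[
\br^h=\frac{\ones+5h\epsilon\phi}{n},\qquad\zeta=\frac{5\epsilon\lambda}{1-5\epsilon}\le\frac{400\,\epsilon}{n^2},
\]
and take $n_0$ so large that $n\zeta\le\kappa/256$. Note that $1/(2n)\le r^h_i\le3/(2n)$. For both values of $h$ we use the same identifiers and the functions~\eqref{eq:test} with $s_i=\phi_i$. Then $\bar s=5h\epsilon/2$, so by~\eqref{eq:sign} an accurate output reveals $h$. Define
\[
\bar D=2\eta\Big(\mathcal L+\zeta\Big(\frac{\ones\ones^T}{n}-I\Big)\Big),\qquad\Phi=\frac{\ones\phi^T}{n},\qquad\bar D^h=\bar D+2h\eta\zeta\,\Phi .
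\]
The matrix $\bar D^h$ has nonnegative off-diagonal entries and zero row sums. By the choice of $\zeta$,
\[
(\br^h)^T\bar D^h=\frac{2\eta h}{n}\big(-5\epsilon\lambda+\zeta(1-5\epsilon)\big)\phi^T=0 .
\]

The matrix $I+\bar D^h$ has nonzero entries smaller than $\eta$, so we write it as an average of admissible matrices. The numbers $r^h_i\bar D^h_{ij}$, $i\ne j$, form a nonnegative circulation. Decompose it into simple directed cycles $\Gamma$ with weights $w_\Gamma$. Call a cycle \emph{long} if it uses a pair of agents that are not adjacent on the ring. The total flow on such pairs is at most $2\eta\zeta$, so the long cycles have total weight at most $2\eta\zeta$.

Remove all the long cycles. Then put back at most one of them with weight $2\eta/n$, choosing $\Gamma$ with probability $nw_\Gamma/(2\eta)$. These probabilities add up to at most $n\zeta$. Divide row $i$ of the resulting circulation by $r_i^h$, and choose the diagonal so that the rows sum to zero. This gives a random matrix $D^h$ with
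\[
\E D^h=\bar D^h,\qquad(\br^h)^TD^h=0 .
\]
The deterministic part of $D^h$ is supported on the ring. Its entries on adjacent pairs lie between $2\eta-4\eta n\zeta\ge\eta$ and $2\eta+4\eta\zeta/n\le5\eta/2$. The random cycle adds to each row at most one off-diagonal entry, which lies in $[\eta,4\eta]$. So the diagonal of $I+D^h$ is at least $1-9\eta\ge\eta$.

In each block of $b=\lceil B/2\rceil$ rounds, draw a uniform round $\tau$. Let $W(\tau)=I+D^h$ with a fresh copy of $D^h$, and let $W(t)=I$ in the other rounds. Every outcome satisfies Assumptions~\ref{a:graph} and~\ref{a:bal} with $\br=\br^h$.

\subsection{Noise That Reveals Only the Mean}
The noise will add a centered copy of the other network, so that the fluctuations of the two networks look the same. Let $G=D^{+1}+D^{-1}-\bar D$, with independent summands, so that $\E G=\bar D$. Let $z=\kappa/10^5$. In each round draw, independently, a copy of $D^{-h}$, copies $G_1,G_2,\ldots$ of $G$, a standard normal variable $\nu_t$, and an integer $N_t$ with $\Pr[N_t=k]=(1-z)z^k$ for $k\ge0$. Set $\be_i(t)=\sum_j\Theta_{ij}(t)\bu_j(t)$, where
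\[
\Theta(t)=\ind{t=\tau}\big(D^{-h}-\bar D^{-h}\big)+\Big(\sum_{l=1}^{N_t}G_l-\E[N_t]\bar D\Big)+\sqrt{\gamma/2}\;\nu_t\Phi .
\]
Given the network and $\F_t$, the three terms are independent and centered. We bound their contributions to the variance of $\be_i(t)$. In the first term only the long cycle is random. It appears with probability at most $n\zeta$ and has absolute row sums at most $8\eta$, so it contributes at most $64\eta^2n\zeta\le\gamma/4$. The absolute row sums of $G$ are at most $54\eta$, and $\E N_t^2\le6z$, so the second term contributes at most $6z(54\eta)^2\le\gamma/4$. The third contributes at most $\gamma/2$. Hence Assumption~\ref{a:noise} holds.

Put $a=2\eta\zeta\sqrt{2/\gamma}$, so that $a^2\le8\zeta^2/\kappa\le1$, and let
\[
\tilde N_t=N_t+\ind{t=\tau},\qquad\tilde\nu_t=\nu_t+ha\,\ind{t=\tau}.
\]
The matrix $D^h+D^{-h}-\bar D^{-h}$ is a copy of $G$ plus $2h\eta\zeta\Phi$. Therefore the agents observe their signals multiplied by
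\[
W(t)+\Theta(t)=I+\sum_{l=1}^{\tilde N_t}G'_l-\E[N_t]\bar D+\sqrt{\gamma/2}\;\tilde\nu_t\Phi ,
\]
where the $G'_l$ are independent copies of $G$. Given the sequence $(\tilde N_t,\tilde\nu_t)$, the law of these matrices does not depend on $h$. The inputs of a blind protocol do not depend on $h$ either. So if the protocol achieves accuracy $\epsilon$, the laws $P_\pm$ of this sequence over $\lceil T/b\rceil$ blocks satisfy $\|P_+-P_-\|_{\rm TV}\ge1/2$.

Let $P_0$ be the law obtained by replacing $a$ by $0$. The blocks are independent, so consider one of them. The variables $\tilde N_t$ have the same law under $P_\pm$ and $P_0$. Given these variables, $\tau$ is uniform on $S=\{t:\tilde N_t\ge1\}$, because the law of $N_t$ is geometric. The conditional law of $(\tilde\nu_t)$ is thus a uniform mixture of $|S|$ standard Gaussians shifted by $ha$ in orthogonal directions. Its chi-square divergence from the standard Gaussian is $(e^{a^2}-1)/|S|\le2a^2/|S|$. Since $|S|-1$ is binomial with parameters $b-1$ and $z$, we have $\E[1/|S|]\le1/(bz)$. Using~\eqref{eq:pinsker} and $\KL\le\chi^2$, we obtain
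\[
\frac1{16}\le\max_{\pm}\KL(P_\pm\|P_0)\le\Big(\frac Tb+1\Big)\frac{2a^2}{bz}\le C\Big(\frac{\eta^2\epsilon^2\,T}{\gamma n^4B^2}+\frac1{n^4}\Big),
\]
where $C$ depends only on $\kappa$. For $n^4\ge32C$ this proves part (b), and completes the proof of Theorem~\ref{thm:blind}.

\section{Proof of Proposition~\ref{prop:sym}}\label{sec:pfprop}
Split the agents into a crowd of size $\lceil n/2\rceil$ and a second group. Make each group an undirected ring with link weights $\eta$. Choose one gate $o$ in the second group, and use the links and the noise of Section~\ref{sec:hide}. In round $\tau_o$, let the gate also move weight $\eta$ from itself to $j_o$. Then every $W(t)$ is symmetric and Assumption~\ref{a:graph} holds. Give slope $0$ to the crowd and slope $h=\pm1$ to the second group, so that $h\bar s\ge1/3>2\epsilon$.

Within a block, the second group hears nothing from the crowd before the gate has sent its signal of round $\tau_o$. With the coins fixed, the signals of the gate up to that round are determined by the earlier blocks, so Lemma~\ref{lem:hide} applies. If the protocol achieves accuracy $\epsilon$, then by~\eqref{eq:sign} a member of the crowd identifies $h$ with probability at least $3/4$. For some value of the coins, the two laws of the board are therefore at total variation distance at least $1/2$. Now~\eqref{eq:pinsker} and Lemma~\ref{lem:hide} give $1/16\le C(T/(\gamma H^2)+1/n^2)$, which proves the proposition.

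\section{Conclusion}\label{sec:con}
We have determined the round complexity of convex optimization over noisy time-varying networks up to logarithmic factors, both for agents that know their weights and for agents that rely on the network to supply them. Noise and changing links together raise the cost of delivering one bit from order $nB$ to order $\gamma n^2B^2/\eta^2$. Informed agents pay this cost $\min\{\epsilon^{-2},n\}$ times, and blind agents pay it $n^2\epsilon^{-2}$ times.

Three cases are not settled here. For informed agents on balanced networks, our bounds match only at constant accuracy. For independent Gaussian noise, the bounds for informed agents differ by a factor of $n$. Finally, Theorem~\ref{thm:informed} does not determine the dependence on the dimension when $d$ grows with $n$.

\begin{thebibliography}{99}\small
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, 2009.
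\bibitem{SN} K. Srivastava and A. Nedi\'c, ``Distributed asynchronous constrained stochastic optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2011.
\bibitem{DMR} T. T. Doan, S. T. Maguluri, and J. Romberg, ``Convergence rates of distributed gradient methods under random quantization: A stochastic approximation approach,'' \emph{IEEE Trans. Autom. Control}, 2021.
\bibitem{RTM1} H. Reisizadeh, B. Touri, and S. Mohajer, ``Distributed optimization over time-varying graphs with imperfect sharing of information,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{RTM2} H. Reisizadeh, B. Touri, and S. Mohajer, ``DIMIX: Diminishing mixing for sloppy agents,'' \emph{SIAM J. Optim.}, 2023.
\bibitem{RGTM} H. Reisizadeh, A. Gokhale, B. Touri, and S. Mohajer, ``Almost sure convergence of distributed optimization with imperfect information sharing,'' arXiv:2210.05897.
\bibitem{Mic} N. Michelusi, ``Decentralized gradient descent: Bottleneck regimes and budget complexity,'' arXiv:2607.12172.
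\bibitem{WWC} Y. Wang, M. Wang, and X. Cao, ``Noise-robust distributed optimization over directed graphs with row stochastic matrices,'' arXiv:2609.29481.
\bibitem{LSY} L. Liang, Y. Song, and K. Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{SBBLM} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{NeurIPS}, 2018.
\bibitem{KBGF} D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' in \emph{NeurIPS}, 2024.
\bibitem{RS} S. Rajagopalan and L. Schulman, ``A coding theorem for distributed computation,'' in \emph{STOC}, 1994.
\bibitem{KLO} F. Kuhn, N. Lynch, and R. Oshman, ``Distributed computation in dynamic networks,'' in \emph{STOC}, 2010.
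\bibitem{BNFK} L. Boczkowski, E. Natale, O. Feinerman, and A. Korman, ``Limits on reliable information flows through stochastic populations,'' \emph{PLoS Comput. Biol.}, 2018.
\bibitem{KO} F. Kuhn and R. Oshman, ``The complexity of data aggregation in directed networks,'' in \emph{DISC}, 2011.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{STOC}, 2019; arXiv:1901.09100.
\bibitem{GKMP} B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh, ``Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead,'' in \emph{ICML}, 2020.
\bibitem{MS} D. Mosk-Aoyama and D. Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{NB} A. Nedi\'c and D. P. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.}, 2001.
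\bibitem{RG} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, 2015.
\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, 2009.
\bibitem{NOR} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, 2010.
\bibitem{Pin} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, 1994.
\bibitem{Gru} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, 1960.
\end{thebibliography}

\appendix
\section*{Appendix: Proof of Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Write $\by=\sum_jW_{ij}(t)\bu_j(t)$ and $\be=\be_i(t)$, so that $\|\by\|\le1\le\omega/2$. Projection is nonexpansive, so $\|\xi_i(t)\|\le\|\be\|$. Also,
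\[
\|\xi_i(t)-\be\|=\max\{\|\by+\be\|-\omega,0\}\le\max\{\|\be\|-\omega/2,0\}\le\frac{\|\be\|^2}{2\omega}.
\]
Thus the conditional mean of $\xi_i(t)$ has norm at most $\gamma/(2\omega)$. After centering, $\xi_i(t)$ has norm at most $2\omega$ and conditional second moment at most $\gamma$. By convexity, the same three bounds hold for $\sum_ja_j(t)\xi_j(t)$.

We use the Bernstein form of~\cite[Theorem~3.4]{Pin}. It states that a martingale in $\R^d$ that starts at $0$, has increments of norm at most $\varrho$, and has total conditional variance at most $v$, stays within $\sqrt{2v\ell}+2\varrho\ell/3$ of the origin with probability at least $1-2e^{-\ell}$. With this probability, all the sums in the lemma have norm at most
\[
\frac{M\gamma}{2\omega}+\sqrt{2M\gamma\ell}+\frac{4\omega\ell}3 .
\]
The claim follows from $\sqrt{2M\gamma\ell}\le M\gamma/(2\omega)+\omega\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
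It suffices to treat one column $v\in\R^n$. For $A=A(s)$, the identity $\br^TA=\br^T$ gives
\[
V(v)-V(Av)=\sum_ir_i\sum_{j<l}A_{ij}A_{il}(v_j-v_l)^2\ge\frac{\beta\eta}{4n}\sum_{j\to i}(v_i-v_j)^2 ,
\]
where the last sum is over the links of round $s$. Here we kept only the pairs that contain $i$, and used $A_{ii}\ge1/2$ and $r_i\ge1/(2n)$.

Number the agents so that $v_1\le\cdots\le v_n$ at the start of the window. For each $l<n$, consider the first round in which a link crosses, in either direction, between $\{1,\ldots,l\}$ and its complement. Assign $l$ to one such link of that round. Up to the start of that round, the values on the two sides are at most $v_l$ and at least $v_{l+1}$, respectively. So if $l_1<\cdots<l_k$ are assigned to the same link and round, the difference across that link is at least $v_{l_k+1}-v_{l_1}$. Its square is at least $\sum_j(v_{l_j+1}-v_{l_j})^2$. Over the window, $V$ therefore decreases by at least
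\[
\frac{\beta\eta}{4n}\sum_{l<n}(v_{l+1}-v_l)^2\ge\frac{\beta\eta}{4n^2}(v_n-v_1)^2\ge\frac{\beta\eta}{4n^2}V(v),
\]
as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:central}]
Let $\bx^\star$ be a minimizer in the unit ball $\mathcal B$.

(a) Put $\alpha=1/(\varsigma\sqrt K)$. By convexity and $\|\bx_k-\bx^\star\|\le2$,
\[
\E\|\bx_{k+1}-\bx^\star\|^2\le\E\|\bx_k-\bx^\star\|^2-2\alpha\big(\E f(\bx_k)-f(\bx^\star)-2\delta\big)+\alpha^2\varsigma^2 .
\]
Summing over $k$ and using Jensen's inequality gives the claim.

(b) Let $\mathcal K_1=\mathcal B$, and let $\bx_k$ be the centroid of $\mathcal K_k$. If $\hat\bg_k=0$, return $\bx_k$, whose error is at most $2\delta$. Otherwise let $\mathcal K_{k+1}=\{\bz\in\mathcal K_k:\langle\hat\bg_k,\bz-\bx_k\rangle\le0\}$. A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume~\cite{Gru}. So after $\BO(d\log(1/\delta))$ steps, the remaining volume is less than $\delta^d\,{\rm vol}(\mathcal B)$.

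For every $\bx\in\mathcal B$, the set $(1-\delta)\bx+\delta\mathcal B$ then contains a point $\bz$ that was removed at some step $k$. For this $k$, since $\|\hat\bg_k\|\le2$,
\[
\langle\hat\bg_k,\bx_k-\bx\rangle<\langle\hat\bg_k,\bz-\bx\rangle\le4\delta .
\]
By the minimax theorem, there is a stochastic vector $(\pi_k)$ with $\sum_k\pi_k\langle\hat\bg_k,\bx_k-\bx\rangle\le4\delta$ for all $\bx\in\mathcal B$. Such a vector can be computed from the queries and the answers. The point $\bar\bx=\sum_k\pi_k\bx_k$ satisfies $f(\bar\bx)-f(\bx^\star)\le\sum_k\pi_k\langle\bg(\bx_k),\bx_k-\bx^\star\rangle\le4\delta+2\delta$.
\end{proof}

\end{document}
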